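\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\M}{\mathcal{MG}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\id}{\operatorname{id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Finite-sample Limits for Nash Q-learning with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash Q-learning was conceived as a model-free algorithm, which stores Q-values and discards each transition after using it. Its known variants with $\sqrt K$ Nash regret over $K$ episodes of a general-sum Markov game store either all past transitions or an estimated model. We show that optimal regret requires nearly as much memory as a model. Consider tabular games with $d$ state-action pairs per step, four agents, horizon seven and a fixed initial state. For any $\gamma>0$, large $d$ and polynomially large $K$, every learner with $B\in[d,d^{2-\gamma}]$ bits of memory has worst-case regret at least $\sqrt{dK}\,(d^{2-\gamma}/B)^{1/4}$. We also give a Nash Q-learning algorithm with $\tilde\cO(d^2)$ bits that attains the optimal rate $\tilde\cO(\sqrt{dK})$. The memory needed for this rate is therefore $d^{2\pm o(1)}$, whereas nearly linear memory suffices for a single agent.
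\end{abstract}

\section{Introduction}

Multi-agent reinforcement learning (MARL) inherits from single-agent RL the distinction between model-based and model-free algorithms. The usual formal criterion is space: a model-free algorithm uses asymptotically less memory than the transition model occupies \citep{strehl,jin}. For one agent and a fixed horizon, this restriction costs essentially nothing, because optimistic Q-learning has nearly optimal regret \citep{jin}. The Nash Q-learning algorithm of \citet{hu} carries the same design over to general-sum Markov games (MGs), with asymptotic guarantees under strong conditions on the stage games.

Finite-sample guarantees came later. \citet{liu} proved Nash regret $\tilde\cO(\sqrt{H^4S^2AK})$ for a model-based algorithm, with $S$ states, $A$ joint actions, horizon $H$ and $K$ episodes. \citet{cv} proposed Nash Q-learning with optimistic value iteration (NQOVI) for linear MGs of dimension $d$, and reported regret $\tilde\cO(\sqrt{d^3H^5K})$. They pointed out that this leaves a polynomial gap in the tabular case $d=SA$, and that their algorithm is the model-free one of the two. However, NQOVI is model-free only in the sense that it never writes down a kernel. Each episode it regresses on all past transitions, which in the tabular case amounts to keeping the transition counts.

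This leads to the question we study:

\emph{How far can the regret of Nash Q-learning be lowered, and can a learner get there without the memory of a model?}

For tabular games we show that the factor $d^{3/2}$ can be lowered to the optimal $d^{1/2}$, and that doing so takes nearly $d^2$ bits. The obstacle is specific to games. A learner searching for an equilibrium has to try many different continuation values. It can try each one cheaply only if it knows how to keep the earlier steps in equilibrium against it.

\paragraph{Contributions}
\begin{itemize}
\item We prove a memory-regret lower bound for all learners (Theorem~\ref{thm:main}). Any polynomial saving over $d^2$ bits costs a polynomial factor in regret. With the memory of a Q-table, the regret is at least $d^{3/4-o(1)}\sqrt K$.
\item We attain regret $\tilde\cO(\sqrt{dH^5K})$ with $\cO(d^2H\log K)$ bits (Theorem~\ref{thm:upper}). At fixed horizon, this improves the bound of \citet{liu} by a factor $\sqrt S$. It also shows that the memory threshold in our lower bound is tight.
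\end{itemize}

\subsection{Related Works}

\textbf{Multi-agent RL.} Model-free algorithms for zero-sum MGs appear in \citep{bai,li}, with guarantees on an output policy. Regret in zero-sum linear MGs was studied by \citet{xie}, who also stressed that general-sum equilibria are unstable under payoff perturbations. \citet{gonzales} replace the Nash step of NQOVI by a smoother solution concept and still regress on all past transitions. We know of no earlier memory lower bound for Nash regret.

\textbf{Limits of model-free learning.} \citet{zinkevich} showed that Q-values need not determine an equilibrium policy. That result does not constrain algorithms that store something else of the same size. \citet{sun} separated model-based from model-free RL in large state spaces, by restricting how a model-free learner observes states. We restrict only the number of bits kept.

\textbf{Techniques.} Our lower bound uses the path-following vector fields of \citet{hpv}, the imitation games of \citet{mt}, and an inspection game \citep{avenhaus}. Comparing an instance that has one solution with an instance that has three follows \citet{gr}. Cutting a run into windows that each yield few outputs follows \citet{bc}. Our upper bound combines the counting of sample-size profiles in \citep{zhang} with the description-length argument for holdout reuse in \citep{dwork}.

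Section~\ref{sec:prelim} gives the setting and Section~\ref{sec:results} the results. Section~\ref{sec:proof} proves the lower bound from four lemmas, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $e_1$ for the first coordinate vector. Logarithmic factors are suppressed in $\tilde\cO$.

\section{Preliminaries}\label{sec:prelim}

An episodic MG has $n$ agents and $H\ge2$ steps. Each state belongs to one step, and every episode starts at $s_o$. At state $x$, agent $i$ chooses from a finite set $\mathcal A_i(x)$. A \emph{pair} $z=(x,a)$ consists of a state and a joint action. It gives known rewards $r^i(z)\in[0,1]$ and a next state drawn from an unknown distribution $P_z$. We write $P_zV$ for the mean of $V$ under $P_z$.

\textbf{Tabular games.} A game has \emph{size $d$} if each step has at most $d$ pairs. With $S$ states per step and $A$ joint actions everywhere, $d=SA$. In general, padding the action sets with duplicates gives a linear MG with one-hot features in $\R^d$.

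\textbf{Performance Metric.} Policies are Markov product policies. Let $V^{i,\pi}$ be agent $i$'s value under $\pi$, and let $\pi^k$ be the policy played in episode $k$. As in \citep{cv},
\[
\Gap(\pi)=\max_{i}\max_{\pi_i'}\big(V^{i,\pi_i',\pi_{-i}}(s_o)-V^{i,\pi}(s_o)\big),\qquad \Reg(K)=\sum_{k=1}^K\Gap(\pi^k).
\]
If an agent can raise her value at $x$ by $g$ by changing her action at $x$ alone, then
\begin{equation}\label{eq:one}
\Gap(\pi)\ge g\cdot\Pr{}_\pi(x\text{ is visited}).
\end{equation}

\begin{definition}[Bounded memory]
A \emph{$B$-bit learner} holds a string $\omega_k\in\{0,1\}^B$ before episode $k$. The policy $\pi^k$ is a function of $\omega_k$. The string $\omega_{k+1}$ is a function of $\omega_k$ and the $k$th trajectory. These functions are arbitrary. They may depend on $k$, on $K$, on a random seed, and on everything about the game except its transition probabilities.
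\end{definition}

\section{Nash Q-learning and its memory}\label{sec:results}

We first establish the rate available to a learner that stores transition counts. Algorithm~\ref{alg} follows the optimistic backward pass of NQOVI, with two changes. It records only one transition per episode, and it tunes the bonus of each pair on held-out data.

The recorded transitions of a pair $z$ are cut into consecutive batches of sizes $2,4,8,\dots$. The latest complete batch has size $2N_z$. Its first half gives the \emph{training} distribution $\hat P_z$, and its second half the \emph{holdout} distribution $\check P_z$. We put $N_z=0$ until a batch is complete.

\begin{algorithm}[ht]
\caption{Nash Q-learning with validated bonuses}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,\beta$. Set $\lambda_z\gets1$ for all pairs, and $V^i_{H+1}\gets0$.
\FOR{episode $k\in[K]$}
\FOR{$h=H,\dots,1$}
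\STATE $Q^i(z)\gets H$ for all $i$ and all pairs $z$ of step $h$
\FOR{each pair $z$ of step $h$ with $N_z>0$}
\STATE Double $\lambda_z$ while $\max_i|(\hat P_z-\check P_z)V^i_{h+1}|>\lambda_z\beta/\sqrt{N_z}$
\STATE $Q^i(z)\gets\min\{r^i(z)+\hat P_zV^i_{h+1}+2\lambda_z\beta/\sqrt{N_z},\,H\}$ for all $i$
\ENDFOR
\STATE For each state $x$ of step $h$, select by a fixed rule a Nash equilibrium $\pi^k(x)$ of $(Q^i(x,\cdot))_{i\in[n]}$, and let $V_h^i(x)$ be its payoffs
\ENDFOR
\STATE Play $\pi^k$ and record the transition of one uniformly random step
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret with quadratic memory]\label{thm:upper}
Let $\delta\in(0,1)$, $\iota=\log(2ndHK/\delta)$ and $\beta=c_\beta H\iota$ for a large absolute constant $c_\beta$. Algorithm~\ref{alg} is an $\cO(d^2H\log K)$-bit learner. In every game of size $d$, with probability at least $1-\delta$,
\[
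\Reg(K)=\cO\big(\sqrt{dH^5K\iota^2}\big).
\]
\end{theorem}

At fixed horizon this is optimal up to logarithms, since games of size $d$ include $d$-armed bandits, whose minimax regret is $\Omega(\sqrt{dK})$ for $K\ge d$ \citep{auer}. Our main result is that the memory cannot be reduced by much.

\begin{theorem}[Regret with subquadratic memory]\label{thm:main}
For every $\gamma\in(0,1)$ there is $d_0$ such that the following holds. Let $d\ge d_0$, $K\ge d^{25}$ and $\max\{d,\log K\}\le B\le d^{2-\gamma}$. For every $B$-bit learner there is a game of size $d$, with $n=4$ and $H=7$, in which
\[
\E[\Reg(K)]\ \ge\ \sqrt{dK}\left(\frac{d^{2-\gamma}}{B}\right)^{1/4}.
\]
\end{theorem}

\textbf{The memory threshold.} Take $n=4$, $H=7$ and $K=d^{c}$ with $c\ge25$. By the two theorems, the least memory that allows worst-case regret $d^{1/2+o(1)}\sqrt K$ is $d^{2\pm o(1)}$ bits.

\textbf{Comparison with single-agent RL.} At fixed horizon, optimistic Q-learning has regret $\tilde\cO(\sqrt{dK})$ and stores $\cO(d)$ numbers \citep{jin}. With four agents and $\tilde\cO(d)$ bits, the regret is at least $d^{3/4-o(1)}\sqrt K$.

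\textbf{Comparison with \citet{cv}.} In the tabular case, Theorem~\ref{thm:upper} replaces their $d^3$ by $d$ and keeps the same power of $H$. Thus the polynomial gap they observed disappears for a learner that stores as much as NQOVI does. For a learner that stores only a finite-precision Q-table and visit counts, a polynomial gap to the best model-based rate remains. No choice of bonuses, step sizes or equilibrium selection removes it.

\textbf{About the action sets.} In our hard games, one state has a large number of joint actions and most states have few. It therefore matters that $d$ counts pairs. We claim no separation in terms of the number of states times the largest number of joint actions.

\section{Proving the main result}\label{sec:proof}

Finding an equilibrium of our game requires searching a grid with $R\approx d$ vertices. Examining a vertex $v$ is cheap only for a policy that contains an $R$-bit password $\sigma_v$. All $R$ passwords are superposed in the same transition probabilities, and these can be sampled cheaply only at a slow rate. A learner with a model learns the passwords simultaneously. A $B$-bit learner obtains about $B/R$ of them at a time. The four lemmas below are proved in the Appendix.

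\textbf{Parameters.} Let $\ell=\lceil36/\gamma\rceil$, let $m$ be the largest power of two with $m^{\ell+5}\le d$, and put $R=m^\ell$. Throughout the lower bound, $m\to\infty$ and hidden constants depend only on $\ell$. For large $d$ we have $d\le Rm^6$ and $m^{36}\le d^\gamma$, so $R\le B\le R^2/m^2$. Set
\begin{equation}\label{eq:par}
\epsilon=\frac{R}{B^{1/4}\sqrt K},\qquad \Delta=\frac{\epsilon R}{\sqrt B},\qquad w=\frac{\epsilon}{m^2\Delta},\qquad \eta=R^{-3},\qquad \rho=\frac{\epsilon K}{m^3}.
\end{equation}
Since $K\ge R^{25}$, these choices give
\begin{equation}\label{eq:rel}
m\epsilon\le\Delta\le R^{-11},\qquad w\le m^{-3},\qquad \rho\ge\sqrt{dK}\,(d^{2-\gamma}/B)^{1/4}.
\end{equation}

\textbf{The search problem.} Let $G=\{2,\dots,m+1\}^\ell$ be the grid graph and $s=(2,\dots,2)$. A \emph{flow} is an antisymmetric integer function on ordered pairs of adjacent vertices. A vertex $v$ is a \emph{defect} if its net outflow differs from $\mathbf 1\{v=s\}$.

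Let $\varphi_{uu'}$ be the unit flow along the path from $u$ to $u'$ that corrects the coordinates in order. A vertex on the $j$th leg agrees with $u'$ before coordinate $j$ and with $u$ after it. Hence, for independent uniform $u,u'$ and any $v\in G$,
\begin{equation}\label{eq:spread}
\Pr(v\text{ lies on }\varphi_{uu'})\le\ell m/R.
\end{equation}

\begin{lemma}[Hiding a defect]\label{lem:flow}
There are an integer $W=\cO(m^2)$ and a random flow $Z$, with zero net outflow everywhere and $|Z|\le W-2$, such that the following holds. Let $t,u,u'\in G$ be uniform and independent of each other and of $Z$. Put $f=Z+\varphi_{st}$ and $f'=f+\varphi_{uu'}$. Then $t$ is the only defect of $f$, and no randomized function of $f'$ equals $t$ with probability above $2/3$.
\end{lemma}

For $\xi\in\R^{\ell+3}$, let $\bar\xi$ denote its first $\ell$ coordinates.

\begin{lemma}[From flows to vector fields]\label{lem:field}
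There are constants $c_1>0$ and $r_0\in(0,0.05]$, depending only on $\ell$, and a box $X\subset\R^{\ell+3}$ as follows. The box contains $0$ and has integer corners, volume $\cO(Rm^4)$ and diameter $L=\cO(m^2)$. Each flow with $|f|\le W$ has a field $F_f:X\to\R^{\ell+3}$ with $\|F_f\|\le1$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\|F_f(\xi)-F_f(b)\|\le c_1/2$ whenever $\|\xi-b\|\le r_0$;
\item if $\bar\xi$ is at distance at least $1/4$ from all defects, then some $\xi'\in X$ has $\|\xi'-\xi\|\le1$ and $\langle F_f(\xi),\xi'-\xi\rangle\ge c_1$;
\item if $F_f(b)\ne F_{f'}(b)$, then $\bar b$ is within $0.6$ of an endpoint of an edge where $f\ne f'$.
\end{enumerate}
\end{lemma}

\textbf{The game.} Fix a set $X_0\subset X$ of $\cO(Rm^4)$ points that comes within $r_0/2$ of every point of $X$. Let $G_3,G_4$ be the two parity classes of $G$. Fix a bijection $\id:G\to[R]$, and view each $\id(v)$ also as a nonzero string of $\nu=\log_2(2R)$ bits. The functions $\chi_v(y)=(-1)^{\langle\id(v),y\rangle}$ on $\{0,1\}^\nu$ are orthonormal and have mean zero.

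A \emph{reader} for agent $i$, with range $N$ and source $\mu$, is a state where only $i$ has a choice. She picks $a\in\{0,\dots,N\}$ and receives $\eta(1-a^2/(2N^2))$. With probability $\eta a/N$ the next state is drawn from $\mu$. Otherwise it is $\bot$, an absorbing state without rewards. This is a quadratic scoring rule, under which she reports $N$ times her expected value under $\mu$.

Given a flow $f$ and \emph{passwords} $\sigma_v\in\{\pm1\}^R$ for $v\in G$, we define $\M(f,\sigma)$ from the last step backwards. Below, $i$ ranges over $\{3,4\}$, and unspecified rewards are zero.
\begin{description}[itemsep=2pt]
\item[Step 7.] At the state $\top$, agent 1 receives $1$.
\item[Step 6: the search state $x^*$.] Agent 1 picks a corner $a$ of $X$ and agent 2 picks $b\in X_0$. Agent 2 receives $1-\|a-b\|^2/L^2$. Agent $i$ receives $\id(v)/R$, where $v$ is a vertex of $G_i$ nearest to $\bar b$. The next state is $\top$ with probability $\frac12+\epsilon\langle F_f(b),a\rangle/L$, and $\bot$ otherwise.
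\item[Step 5: bit readers $(i,j)$, $j\in[\nu]$.] These are readers for agent $i$ with range $R$ and source $x^*$. Agent $7-i$ receives the $j$th bit of the report $a$.
\item[Step 4: parity readers $(i,y)$, $y\in\{0,1\}^\nu$.] These are readers for agent $7-i$ with range $\nu$. The source draws $j\in[\nu]$ uniformly, and returns the bit reader $(i,j)$ if $y_j=1$ and $\bot$ otherwise. Agent 1 receives $1$ if the report is even, and agent 2 receives $1$ if it is odd.
\item[Step 3: password states $(i,j)$, $j\in[R]$.] Agents 1 and 2 pick signs $a^1,a^2$. The next state is the parity reader $(i,y)$ with probability
\begin{equation}\label{eq:kernel}
2^{-\nu}\Big(1+\frac{a^1-a^2}{2}\,\Delta\sum_{v\in G_i}\sigma_{vj}\chi_v(y)\Big).
\end{equation}
\item[Step 2: the gate.] Agent 1 picks bits $p_c$ (challenge) and $p_o$ (open), and agent 2 picks a bit $p_g$ (guard). Their respective rewards are
\[
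\tfrac14\big(2-p_cp_g+p_o(\Delta/32-p_g)\big)\quad\text{and}\quad\tfrac14\big(1+p_g(p_c-w)\big).
\]
A fair coin selects one of two branches. The first leads to a uniform password state if $p_c=1$, and to a uniform parity reader otherwise. The second leads to $x^*$ if $p_o=1$, and otherwise to $\top$ or $\bot$ with equal probabilities.
\item[Step 1.] From $s_o$ the game moves to the gate with probability $1/2$, to $x^*$ with probability $\eta$, and otherwise to a uniform reader.
\end{description}
Transitions that skip steps run through chains of states with one action and no rewards, one chain per target. Each step has $\cO(Rm^4)$ pairs, so the game has size $d$. Only the transitions out of $x^*$ depend on $f$, and only \eqref{eq:kernel} depends on $\sigma$.

For a policy $\pi$, we also write $p_c,p_o,p_g$ for the means of these bits. The \emph{position} $\xi\in X$ of $\pi$ is agent 1's mean corner at $x^*$. An action $b$ \emph{strays} if $\|b-\xi\|>r_0$. We say that $\pi$ is \emph{at $v$} if $\|\bar\xi-v\|\le0.65$. Distinct vertices of one class are at least $\sqrt2$ apart, so $\pi$ is at no more than two vertices. For $v\in G_i$, the \emph{guess} $\hat\sigma_v(\pi)\in[-1,1]^R$ lists agent 2's mean signs at the password states $(i,j)$.

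\begin{lemma}[The cost of a policy]\label{lem:cost}
Let $\pi$ have gap $\Gamma$ in $\M(f,\sigma)$.
\begin{enumerate}[label=(\roman*),nosep]
\item It visits $x^*$ with probability at most $p_o+2\eta$. It visits $x^*$ and strays with probability $\cO(m^4\Gamma)$.
\item It visits a password state with probability at most $w+32\Gamma$.
\item $\Gamma=\Omega(\epsilon/m^2)$ unless $\bar\xi$ is within $1/4$ of a defect.
\item If $\pi$ is at $v$, then $\Gamma\ge\frac{\Delta p_o}{96}\big(\frac34-\frac1R\langle\hat\sigma_v(\pi),\sigma_v\rangle\big)$.
\end{enumerate}
\end{lemma}

Cut the run into consecutive \emph{windows}. A window ends with the episode that contains its $T$th visit to a password state, where $T=\lfloor R/(64\Delta^2)\rfloor$, or with episode $K$. For a window and a vertex $v$, average the guesses $\hat\sigma_v(\pi^k)$ over the window's episodes at $v$, with weights $p_o(\pi^k)$. The average is $0$ if the weights vanish. The window \emph{solves} $v$ if this average has inner product above $R/2$ with $\sigma_v$.

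\begin{lemma}[Few passwords per window]\label{lem:mem}
Fix $f$ and a $B$-bit learner, and let $\sigma$ be uniform. With probability at least $1-e^{-2B}$, every window solves fewer than $q=\lceil128B/R\rceil$ vertices.
\end{lemma}

\textbf{The roles of Lemma~\ref{lem:cost} and Lemma~\ref{lem:mem}.} Part (iii) of Lemma~\ref{lem:cost} forces a low-regret learner to find the defect. Part (ii) limits its number of windows, and part (iv) charges it for examining unsolved vertices. Lemma~\ref{lem:mem} is the only place where the memory restriction is used.

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that a $B$-bit learner has expected regret at most $\rho$ in every game $\M(f,\sigma)$. By \eqref{eq:rel}, it suffices to reach a contradiction. Draw $(f,f',t,u,u')$ as in Lemma~\ref{lem:flow}, draw $\sigma$ uniformly and independently, and run the learner in $\M(f,\sigma)$. This run is independent of $(u,u')$.

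\emph{The learner finds $t$.} Pick a uniform episode, and let $\hat t$ be a vertex nearest to its $\bar\xi$. By Lemma~\ref{lem:cost}(iii),
\begin{equation}\label{eq:find}
\Pr(\hat t\ne t)=\cO\big(\rho m^2/(\epsilon K)\big)=\cO(1/m).
\end{equation}

\emph{It solves few vertices.} Let $\mathcal G$ be the set of vertices solved by some window. By Lemma~\ref{lem:cost}(ii), the expected number of visits to password states is at most $wK+32\rho\le33wK$. From \eqref{eq:par}, $wK/T=\cO(R^2/(m^2B))$. Lemma~\ref{lem:mem} then gives
\[
\E|\mathcal G|\le q\,(1+33wK/T)+Re^{-2B}=\cO(R/m^2).
\]
Let $\mathcal E$ be the event that $\varphi_{uu'}$ avoids $\mathcal G$. By \eqref{eq:spread}, $\Pr(\mathcal E)=1-\cO(1/m)$.

\emph{It rarely examines the other vertices.} Let $O_v$ be the sum of $p_o(\pi^k)$ over all episodes at $v$. We sum Lemma~\ref{lem:cost}(iv) within each window and then over $v\notin\mathcal G$. Each episode is counted at most twice, so
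\begin{equation}\label{eq:unsolved}
\sum_{v\notin\mathcal G}O_v\le768\,\Reg(K)/\Delta.
\end{equation}
Let $I_k$ be the probability that $\pi^k$ visits $x^*$ and plays some $b$ with $F_f(b)\ne F_{f'}(b)$. If such a $b$ does not stray, Lemma~\ref{lem:field}(iii) shows that $\pi^k$ is at a vertex of $\varphi_{uu'}$. Lemma~\ref{lem:cost}(i) therefore gives
\[
I:=\sum_kI_k\le\cO(m^4)\Reg(K)+2\eta K+\sum_{v\text{ on }\varphi_{uu'}}O_v.
\]
By \eqref{eq:par}, $\epsilon^2\rho=R\Delta/m^3$ and $\epsilon^2K\le R^{3/2}$. Together with \eqref{eq:spread} and \eqref{eq:unsolved}, this yields
\[
\epsilon^2\,\E[I\mathbf 1_{\mathcal E}]=\cO\Big(m^4\epsilon^2\rho+\eta\epsilon^2K+\frac{m\epsilon^2\rho}{R\Delta}\Big)=\cO(m^{-2}).
\]
By Markov's inequality and \eqref{eq:find}, the event $\mathcal F=\{\hat t=t,\ \epsilon^2I\le1/m\}$ has probability $1-\cO(1/m)$.

\emph{It cannot tell $f$ from $f'$.} Condition on $(f,f',t,\sigma)$ and the seed. The number $I_k$ is determined by $\pi^k$ in the same way in $\M(f,\sigma)$ and $\M(f',\sigma)$. In either game, stop the run just before the first episode that would bring $\epsilon^2\sum_kI_k$ above $1/m$. The stopped run and the independent episode index determine whether $\mathcal F$ occurs.

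The two games differ only in Bernoulli transitions whose means lie in $[1/4,3/4]$ and differ by at most $2\epsilon$. Episode $k$ thus contributes at most $22\epsilon^2I_k$ to the relative entropy. By the chain rule, the stopped runs have relative entropy at most $22/m$. By Pinsker's inequality, $\mathcal F$ has probability $1-o(1)$ also when the learner is run in $\M(f',\sigma)$. In that run $\hat t$ is a randomized function of $f'$, which contradicts Lemma~\ref{lem:flow}. \qed

\section{Conclusion}\label{sec:conc}

At fixed horizon, the optimal Nash regret in tabular general-sum games is $\tilde\Theta(\sqrt{dK})$, as it is for one agent. Attaining it takes nearly quadratic memory, which one agent does not need.

Our results locate the memory threshold but do not determine the optimal regret below it. In particular, we do not know whether the exponent $1/4$ is tight. It also remains open whether the separation holds with two agents, or when all states have equally many distinct actions.

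\appendix
\section*{APPENDIX}

\section{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Orient each unit square of $G$, and send around it an independent amount of flow that is uniform in $[W_0]$, where $W_0=400\ell^2m^2$. Let $Z$ be the sum. An edge lies in at most $2\ell$ squares, so we can take $W=2\ell W_0+2$. The net outflow of $f$ is $\mathbf 1_s-\mathbf 1_t$, so $t$ is its only defect.

For adjacent $v,v'$, the flow $\varphi_{sv}+\varphi_{vv'}-\varphi_{sv'}$ bounds a strip of at most $\ell m$ unit squares. Summing along a closed walk of length $j$ shows that the walk is a signed sum of at most $j\ell m$ square boundaries.

Put $f''=Z+\varphi_{su'}+\varphi_{ut}$. Then $f'-f''$ is a closed walk of length at most $4\ell m$. Shifting one square's amount by one changes its law by $1/W_0$ in total variation. Hence, given $(t,u,u')$, the laws of $f'$ and $f''$ are within $4\ell^2m^2/W_0=0.01$.

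Exchanging $t$ and $u'$ shows that $(f'',t)$ has the law of $(f',u')$. So any randomized function $\hat t$ of $f'$ satisfies $\Pr(\hat t=t)\le\Pr(\hat t=u')+0.01$. These two probabilities sum to at most $1+1/R$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
\emph{The curve.} Properly color the edges of $G$ with $2\ell$ colors. Give each color its own $W$ integers, called ports, from $\{3,\dots,J\}$, where $J=2\ell W+2$. When $f(v,v')>0$, take the first $f(v,v')$ ports $j$ of that edge's color. For each, draw a segment from $(v,j,j,2)$ to $(v',j,j,2)$. Port $j$ is then outgoing at $v$ and incoming at $v'$.

Declare an extra port $2$ incoming at $s$. Its point $(2,\dots,2)$ is fed by an \emph{entry path}. This path follows the first axis from $-\infty$ to $2e_1$, and then raises the other coordinates from $0$ to $2$ in order.

At each vertex, match incoming to outgoing ports in increasing order, as far as possible. Join an incoming $j$ to its partner $j'$ in the last three coordinates by
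\[
(j,j,2)\to(j',j,2)\to(j',j,3)\to(j',j',3)\to(j',j',2).
\]
Different connections use different rows at height $2$ and different columns at height $3$, and no port is both incoming and outgoing at a vertex. We thus obtain vertex-disjoint directed lattice paths and cycles. Their endpoints, which we call \emph{loose ends}, project to defects.

Round every corner by a quarter circle of radius $1/4$, and call the result $\mathcal C$. It is an embedded curve with Lipschitz tangent, and it has finitely many local shapes up to integer translation. Hence there is $r\le1/30$, depending only on $\ell$, with the following property. A point $\xi$ within $3r$ of $\mathcal C$ and at least $1/8$ from the loose ends has a unique nearest point $p\in\mathcal C$. This point depends continuously on $\xi$, and $p-\xi$ is orthogonal to the unit tangent $\tau$ at $p$. Note that $\tau$ has at most two nonzero coordinates.

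\emph{The field.} Let $X=[0,m+3]\times[-2,m+3]^{\ell-1}\times[-2,J+2]^2\times[-2,5]$. Define a default field $F^0$ by $F^0_1=-1$ and, for $j\ge2$, by letting $F^0_j(\xi)$ be $-\xi_j$ clipped to $[-1,1]$. Put
\[
F(\xi)=\alpha_1\tau+\alpha_2(p-\xi)+(1-\alpha_2)F^0(\xi).
\]
Here $(\alpha_1,\alpha_2)$ is piecewise linear in $\operatorname{dist}(\xi,\mathcal C)$. Its values at $0,r,2r,3r$ are $(1,1)$, $(-2,1)$, $(-2,0)$, $(0,0)$, and it is $(0,0)$ beyond $3r$. Finally, multiply $F$ by a fixed continuous cutoff of the distance to the loose ends, equal to $0$ up to $1/8$ and to $1$ from $1/4$ on. The resulting field is continuous.

\emph{Improving directions.} Let $\xi\in X$ be at least $1/4$ from the loose ends. We first check that $F(\xi)\ne0$, according to its distance from $\mathcal C$.
\begin{itemize}[nosep]
\item Up to $r$, $F=\alpha_1\tau+(p-\xi)$ is an orthogonal sum whose terms do not both vanish.
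\item Between $r$ and $2r$, $\langle F,\tau\rangle\le-2+\sqrt2<0$.
\item Beyond $2r$, $F=\alpha_1\tau+F^0$ with $\alpha_1\le0$. If $\alpha_1=0$ or $\tau_1\ge0$, then $F_1\le-1$. Otherwise $p$ is off the entry path, so all its coordinates are at least $2$ and $F^0=(-1,\dots,-1)$. Then $F$ has a coordinate equal to $-1$.
\end{itemize}
So at an interior point, some feasible direction has positive inner product with $F$. The same is true on the boundary. On every face except $\{\xi_1=0\}$, the field is $F^0$, and its normal component points strictly inward. On $\{\xi_1=0\}$, the only nearby part of $\mathcal C$ is the first axis. There $F_j\xi_j<0$ whenever $\xi_j\ne0$, and $F(0)=e_1$.

\emph{Uniformity.} The function $\max\{\langle F(\xi),\xi'-\xi\rangle:\xi'\in X,\ \|\xi'-\xi\|\le1\}$ is continuous in $\xi$. We have shown that it is positive at distance at least $1/4$ from the loose ends. Near a unit lattice cube, the triple $(\mathcal C,F^0,X)$ has one of finitely many shapes up to translation, and this list depends only on $\ell$. Compactness gives a positive lower bound, a bound on $\|F\|$, and a modulus of continuity, all depending only on $\ell$. Rescaling $F$ by a constant gives $F_f$ and properties (i) and (ii).

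For (iii), consider the endpoints of the edges where $f\ne f'$. The two oriented curves and their loose ends differ only at points that project to within $1/2$ of these endpoints. The loose ends that differ project onto the endpoints themselves. The value $F(b)$ depends only on the curve within $0.1$ of $b$ and the loose ends within $1/4$ of $b$.
\end{proof}

\section{Proving Theorem~\ref{thm:upper}}

For each pair, the algorithm keeps $\lambda_z$ and the histograms of its last complete batch and its current batch. A step has at most $d$ states. Also $\lambda_z\le2\sqrt K$, since $\beta\ge H$ and all values lie in $[0,H]$. This gives the memory bound.

We generate the run as follows. Each pair has a tape of independent samples from $P_z$, split in advance into training and holdout entries. Each episode is simulated with fresh randomness up to its recorded pair, and the recorded next state is read from that pair's tape. The algorithm ignores the rest of the episode. A superscript $k$ refers to the end of the $k$th backward pass. Each of the three events below has probability at least $1-\delta/3$.

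\emph{The holdout is accurate.} The holdout entries of $z$ affect the run only through the schedule $(\lambda_z^k)_{k\in[K]}$. There are at most $(K+1)^{1+\log_2K}=e^{\cO(\iota^2)}$ schedules. Fix one, and impose it in place of the test at $z$. In the modified run, the values and batch sizes are independent of the holdout entries of $z$, so Hoeffding's inequality applies. The actual run coincides with one of the modified runs. A union bound over schedules and over $z,k,i$ gives
\begin{equation}\label{eq:hold}
|(\check P^k_z-P_z)V^{i,k}_{h+1}|\le\frac{\beta}{\sqrt{N_z^k}},\qquad\text{and hence}\qquad|(\hat P^k_z-P_z)V^{i,k}_{h+1}|\le\frac{2\lambda^k_z\beta}{\sqrt{N_z^k}},
\end{equation}
whenever $N_z^k>0$.

\emph{The multipliers are small on average.} Call $(N_z^k,\lambda_z^k)_z$ a configuration, and call the sequence of distinct configurations of a run its \emph{log}. The coordinates increase $\cO(dH\iota)$ times in total. A log is specified by listing these increases with separators, so there are $e^{\cO(dH\iota^2)}$ possible logs.

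Fix a possible log. In each of its configurations, $V^i_{h+1}$ is a function of the training tapes of the steps after $h$. For $z$ in step $h$, let $Y_z$ be the maximum of $N_z((\hat P_z-P_z)V^i_{h+1})^2/H^2$ over agents and configurations of the log, where terms with $N_z=0$ are zero. Given the later tapes, the variables $Y_z$ of step $h$ are independent. Each is a maximum of at most $nK$ variables with tails at most $2e^{-2y}$, so $e^{Y_z}$ has conditional mean at most $3nK$. Integrating out steps $1,2,\dots,H$ in turn gives
\[
\E\exp\Big(\sum_zY_z\Big)\le(3nK)^{dH}.
\]
By Markov's inequality and a union bound, $\sum_zY_z=\cO(dH\iota^2)$ for all logs, including the actual one.

Now let $\lambda_z$ denote the final multiplier. If $\lambda_z\ge4$, the test that caused its last doubling and \eqref{eq:hold} give $H\sqrt{Y_z}\ge(\lambda_z/2-1)\beta\ge\lambda_z\beta/4$. Therefore
\begin{equation}\label{eq:lam}
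\sum_z\lambda_z^2=\cO(dH).
\end{equation}

\emph{Regret.} We use the optimism argument of \citet{liu} and \citet{cv}. Suppose that $V^{i,k}_{h+1}$ dominates agent $i$'s best-response value against $\pi^k_{-i}$. By \eqref{eq:hold}, $Q^{i,k}$ then dominates her best-response Q-function at step $h$. Since $\pi^k(x)$ is an equilibrium of the stage game, $V_h^{i,k}$ dominates her best-response value. By induction this holds at every step.

Put $b_k(z)=\min\{H,4\lambda_z^k\beta/\sqrt{N_z^k}\}$, which is $H$ when $N_z^k=0$. By \eqref{eq:hold}, $Q^{i,k}(z)\le r^i(z)+P_zV^{i,k}_{h+1}+b_k(z)$. Unrolling this along $\pi^k$ gives $\Gap(\pi^k)\le\E_{\pi^k}\sum_hb_k(z_h)$. Let $z^k$ be the recorded pair of episode $k$. Since its step is uniform, the Azuma--Hoeffding inequality gives
\[
\Reg(K)\le H\sum_kb_k(z^k)+\cO(H^2\sqrt{K\iota}).
\]
When $z$ is recorded for the $j$th time, either $j\le2$ or $N_z\ge j/8$. In both cases $b_k(z)\le12\lambda_z\beta/\sqrt j$. If $z$ is recorded $K_z$ times in total, the Cauchy--Schwarz inequality and \eqref{eq:lam} give
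\[
\sum_kb_k(z^k)\le24\beta\sum_z\lambda_z\sqrt{K_z}=\cO(\beta\sqrt{dHK}).
\]
Substituting $\beta=c_\beta H\iota$ completes the proof. \qed

\section{Remaining proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Write $V^i$ for $V^{i,\pi}$.

\emph{Part (i).} The state $x^*$ is reached from $s_o$ with probability $\eta$, from the gate with probability $p_o/4$, and from bit readers with probability at most $\eta$. At $x^*$, agent 2's expected reward is a constant minus $\E\|b-\xi\|^2/L^2$. Switching to the point of $X_0$ nearest to $\xi$ gains at least $3r_0^2/(4L^2)$ times the probability of straying. Now apply \eqref{eq:one}.

\emph{Payoffs at the gate.} For $\alpha\in\{1,2\}$, let $\bar a^\alpha_{ij}$ be agent $\alpha$'s mean sign at the password state $(i,j)$. Let $V^\alpha(i,y)$ be her value at the parity reader $(i,y)$. Define
\[
\theta^\alpha_{ij}=2^{-\nu}\sum_y\sum_{v\in G_i}\sigma_{vj}\chi_v(y)V^\alpha(i,y),\qquad g_\alpha=\frac{\Delta}{2R}\sum_{i,j}(\bar a^1_{ij}-\bar a^2_{ij})\,\theta^\alpha_{ij}.
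\]
Put $\zeta=2V^1(x^*)-1$, so that $|\zeta|\le2\epsilon=o(\Delta)$. Up to terms that do not depend on the respective agent's own choices at steps 2 and 3,
\begin{equation}\label{eq:gate}
\begin{aligned}
8V^1(s_o)&=p_c(g_1-p_g)+p_o(\Delta/32+\zeta-p_g),\\
8V^2(s_o)&=p_g(p_c-w)+p_cg_2.
\end{aligned}
\end{equation}
We have $|g_1|=\cO(R\Delta)\le1/4$. At every parity reader, $V^1+V^2=1+\cO(\eta)$. Since the $\chi_v$ have mean zero, $g_1+g_2=\cO(R\eta\Delta)=o(\Delta)$.

\emph{Part (ii).} If $p_g\le1/2$, the deviation $p_g=1$ gives $p_c\le w+16\Gamma$. If $p_g>1/2$, the deviation $p_c=0$ gives $p_c\le32\Gamma$. So $p_c\le w+32\Gamma$, and password states are reached only after a challenge.

By \eqref{eq:rel}, parts (iii) and (iv) are immediate when $\Gamma>R^{-11}$. From now on assume $\Gamma\le R^{-11}$. Then $p_c\le1/2$. Since $x^*$ is visited with probability at least $\eta$, part (i) shows that $b$ strays with probability at most $\eta$.

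\emph{Part (iii).} Suppose first that $p_o\le1/2$. There are three cases in \eqref{eq:gate}.
\begin{itemize}[nosep]
\item If $p_g\le\Delta/64$, the deviation $p_o=1$ gives $\Gamma=\Omega(\Delta)$.
\item If $p_g>\Delta/64$ and $p_c\le w/2$, the deviation $p_g=0$ gives $\Gamma=\Omega(w\Delta)$.
\item Suppose $p_g>\Delta/64$ and $p_c>w/2$. The deviation $p_c=0$ gives $8\Gamma\ge p_c(p_g-g_1)$. Agent 2 can make $g_2=0$ by copying agent 1's mean signs, so $8\Gamma\ge-p_cg_2$. Adding gives $16\Gamma\ge p_c(p_g-o(\Delta))=\Omega(w\Delta)$.
\end{itemize}
In each case $\Gamma=\Omega(w\Delta)=\Omega(\epsilon/m^2)$.

Suppose next that $p_o>1/2$, so $x^*$ is visited with probability at least $1/8$. If $\bar\xi$ is at least $1/4$ from all defects, agent 1 can move her mean corner to the point $\xi'$ of Lemma~\ref{lem:field}(ii). By Lemma~\ref{lem:field}(i), her value at $x^*$ rises by
\[
\frac\epsilon L\langle\E F_f(b),\xi'-\xi\rangle\ge\frac\epsilon L\Big(\frac{c_1}2-2\eta\Big)=\Omega(\epsilon/m^2).
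\]
Inequality \eqref{eq:one} finishes this part.

\emph{Part (iv).} Consider a reader for agent $i$, and let $\psi=N\,\E_\mu V^i$. Reporting $a$ is worth a constant minus $\eta(a-\psi)^2/(2N^2)$ to her. If $\psi$ is within $1/4$ of an available report $a^*$, every other report loses at least $\eta/(4N^2)$. Each reader has $N\le R$ and is visited with probability at least $R^{-2}$. By \eqref{eq:one}, she then reports $a^*$ except with probability $4R^7\Gamma\le\eta$.

Let $\pi$ be at $v\in G_i$. If $b$ does not stray, then $\|\bar b-v\|\le0.7<1/\sqrt2$, so $v$ is the unique nearest vertex of $G_i$. Thus $|RV^i(x^*)-\id(v)|\le R\eta$, and the bit readers $(i,j)$ report $\id(v)$ except with probability $\eta$. Their values to agent $7-i$ are the bits of $\id(v)$ up to $\cO(\eta)$. In turn, the parity reader $(i,y)$ reports $\langle\id(v),y\rangle$ except with probability $\eta$. Hence $V^1(i,y)=(1+\chi_v(y))/2+\cO(\eta)$, and orthonormality gives
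\[
\theta^1_{ij}=\sigma_{vj}/2+\cO(R\eta).
\]

Let $g^*$ be the largest value of $g_1$ that agent 1 can obtain by changing her signs. She can play $\sigma_v$ at the password states of class $i$ and copy agent 2's mean signs at the others. With $\kappa=\langle\hat\sigma_v(\pi),\sigma_v\rangle/R$, this shows that $g^*\ge\Delta(1-\kappa)/4-o(\Delta)$.

Deviating to $p_c=1$ with the best signs gives $8\Gamma\ge(1-p_c)(g^*-p_g)$, and so $16\Gamma\ge p_o(g^*-p_g)$. Deviating to $p_o=0$ gives $8\Gamma\ge p_o(p_g-\Delta/32-\zeta)$. Adding the last two inequalities eliminates $p_g$:
\[
24\Gamma\ge p_o\Delta\Big(\frac{1-\kappa}4-\frac1{32}-o(1)\Big)\ge\frac{p_o\Delta}4\Big(\frac34-\kappa\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mem}]
Fix the seed, an episode $k$, a string $\omega\in\{0,1\}^B$, a set $U$ of $q$ vertices, and the passwords outside $U$. Start the learner at episode $k$ with memory $\omega$, and run it for one window. Let $\mathbb P$ be the joint law of the uniform passwords $\sigma_U$ and the window's trajectories. Define $\mathbb P_0$ in the same way, with the terms $v\in U$ deleted from \eqref{eq:kernel}.

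Under $\mathbb P_0$ the trajectories are independent of $\sigma_U$, and they determine the averaged guesses. By Hoeffding's inequality, the window solves all of $U$ with $\mathbb P_0$-probability at most $e^{-qR/8}$.

Since $R\Delta\le1/2$, every transition probability out of a password state is at least $2^{-\nu-1}$ under $\mathbb P_0$. By orthonormality, the $\chi^2$-divergence between the two versions of such a transition is at most $2q\Delta^2$. All other transitions agree. Let $\mathcal L$ be the running likelihood ratio. Dividing $\mathcal L^2$ by $1+2q\Delta^2$ at each password transition gives a $\mathbb P_0$-supermartingale. A window has at most $T$ such transitions, so at its end
\[
\E_0\mathcal L^2\le(1+2q\Delta^2)^T\le e^{qR/32}.
\]
By the Cauchy--Schwarz inequality, the window solves all of $U$ with $\mathbb P$-probability at most $e^{-3qR/64}$.

Return to the actual run. Given $\sigma$ and the seed, a window that starts at $(k,\omega)$ evolves exactly as in the experiment above. The probability that a window starts there is at most one. We average over $\sigma$ and sum over $(k,\omega,U)$. Since $K\le e^B$ and $R\le e^{R/64}$, the probability that some window solves $q$ vertices is at most
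\[
K2^BR^qe^{-3qR/64}\le e^{2B-qR/32}\le e^{-2B}.\qedhere
\]
\end{proof}

\end{document}
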